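# A Quadratic Law for Auditing Gaussian-Perturbed Unlearning with Bounded Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlearning audits return valid lower bounds on $\varepsilon$, but validity does not make the bound large when an algorithm unlearns badly. We determine, up to a logarithmic factor, what polynomially many runs can guarantee for one broad class. Its algorithms follow a deterministic, arbitrarily nonlinear computation with Gaussian noise whose standard deviation is at least the effect of one forget batch. Suppose the released parameters carry $k$ nats about a uniformly random subset of $m$ candidate batches. We give an efficient auditor, told only the noise scale and valid for all algorithms, that certifies $\varepsilon\ge\Omega(k^2/m)-\delta m-3$. Conversely, for every valid $n$-run auditor and every $k$ up to a small multiple of $m$, some algorithm in the class with $m$ parameters leaks at least $k$ nats and holds the auditor to $O((1+k^2/m)\log(nm))$. Thus, for small $\delta$, leakage of order $m$ cannot be concealed in this class, while leakage of order $\sqrt m$ can.

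## 1 Introduction

An unlearning algorithm edits a trained model so that part of its training data no longer affects it. The algorithm is $(\varepsilon,\delta)$-certified if the result is indistinguishable from a model built from the retained data alone (Guo et al., 2020). Many methods have no such proof, and others have proofs whose hypotheses are hard to check. It is therefore useful to test the guarantee by experiment.

Sarmasarkar, Koloskova and Koyejo (2026) proposed such a test. They train on a random half of $m$ candidate batches, unlearn that half, and guess from the final model which half it was. Correct guesses give a lower confidence bound $\varepsilon_{\mathrm{LB}}$. Their bounds exceed $100$ for some methods and are near zero for others, and they ask whether a small value reflects good unlearning or a weak auditor.

Answering this requires a *completeness* theorem: whenever the model retains much information about the forget set, the auditor should report a large bound. The difficulty is that the model is an unknown function on $2^m$ forget sets. The auditor samples a negligible fraction of them, and the information may be encoded in any way.

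We prove such a theorem for Gaussian-perturbed algorithms of bounded sensitivity, and show that it is optimal up to a logarithm. We measure *leakage* by the mutual information between the model and a uniformly random forget set. The contributions are as follows.

- **Auditor.** We give a membership-inference auditor that is valid for every algorithm and every $\delta$. It uses $\widetilde O(m^2(m+d))$ runs on models with $d$ parameters.
- **Completeness.** Suppose the algorithm is deterministic up to a final Gaussian perturbation, whose known scale is at least the effect of one batch. If it leaks $k$ nats, the auditor reports $\Omega(k^2/m)-\delta m-3$ (Theorem 4.1). No convexity or linearity is assumed.
- **Optimality.** For $d\ge m$, no valid auditor with $n$ runs can guarantee more than $O((1+k^2/m)\log(nm))$ on this class, whatever its computing power (Theorem 6.1). Without either the Gaussian form or the sensitivity bound, even $\Omega(m)$ nats can be concealed (Proposition 6.2).

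For $\delta\le 1/m$ and $0<\alpha<1/2$, the best polynomial-run guarantee against leakage $m^{1/2+\alpha}$ in this class is therefore $\widetilde\Theta(m^{2\alpha})$. The results are asymptotic: the constants we prove are far from practical, and we report no experiments.

## 2 Related work

Jagielski et al. (2020) audit differential privacy through repeated training, and Steinke et al. (2023) through many canaries in one run. Sarmasarkar et al. (2026) carry the second approach to unlearning and prove validity, mainly for $\delta=0$. Keinan et al. (2025) characterise when one-run privacy audits are tight, allowing the guessing rule to depend on the audited algorithm. Xiang et al. (2025) treat such audits as bit transmission. Our auditor has to learn its rule from runs. We know of no earlier guarantee, in terms of leakage, that covers all Gaussian-perturbed algorithms of bounded sensitivity.

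Dwork et al. (2015) show that a linear attack traces members from any sufficiently accurate release of marginals. Haghifam et al. (2025) bound the reference data that attacks on Gaussian mean estimation need. Both concern a fixed statistical task. Other obstacles to verification appear in Gilbert and McMillan (2018), Thudi et al. (2022) and arXiv:2612.30059.

Our impossibility proof combines the birthday argument of McAllester and Stratos (2020) with random ball carving in the style of Calinescu et al. (2001). Our calibration estimates influences by subsampling, as in Feldman and Zhang (2020), and our score is a bet in the sense of Shafer (2021).

The completeness proof bounds mutual information by singular values of a discrete gradient. For log-concave priors, Aras et al. (2019) give a related bound through the dimension and the trace of the Fisher information. In the continuous setting, arXiv:2612.50625 gives an isoperimetric comparison for the nuclear variation of a map. We need a bound on the discrete cube and prove it directly. We use Gaussian localisation (Eldan, 2013) and a variant of the Wasserstein–Zolotarev inequality of Bołbotowski and Bouchitté (2025), derived from the regularisation of Lasry and Lions (1986).

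## 3 Problem setup

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm and $Z$ for a standard Gaussian vector.

### 3.1 Certified unlearning

Fix a training algorithm $\mathcal A$, an unlearning algorithm $\mathcal U$, a retain set $\mathcal D_r$, and $m\ge2$ candidate forget batches. For $s\in\{\pm1\}^m$, let $\mathcal D_f(s)$ be the union of the batches with $s_i=+1$, and put $\mathcal D(s)=\mathcal D_r\cup\mathcal D_f(s)$. Let $P_s$ be the law of
$$\mathcal U\big(\mathcal A(\mathcal D(s)),\mathcal D(s),\mathcal D_f(s)\big)\in\mathbb R^d .$$
We call the family $(P_s)$ an *algorithm*. Every family can occur, because $\mathcal U$ is handed the forget set. All choices of $s$ have the same retain set, so they share one reference law.

**Definition 3.1.** The algorithm is *$(\varepsilon,\delta)$-certified* if there is a law $Q$ such that, for all $s$ and all events $A$,
$$P_s(A)\le e^\varepsilon Q(A)+\delta,\qquad Q(A)\le e^\varepsilon P_s(A)+\delta .$$

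### 3.2 Threat model

Following Sarmasarkar et al., we fix the initial model and the shuffling order. In one *run*, the auditor chooses $s$, possibly adaptively, and receives a fresh parameter vector drawn from $P_s$. It finally outputs $\varepsilon_{\mathrm{LB}}\ge0$.

Fix $\delta\in[0,1)$ and $\zeta\in(0,1/2]$. The auditor is *sound* if $\Pr[\varepsilon_{\mathrm{LB}}>\varepsilon]\le\zeta$ for every $\varepsilon\ge0$ and every $(\varepsilon,\delta)$-certified algorithm. In particular, soundness may not rely on any description of the implementation.

### 3.3 Leakage and Gaussian algorithms

The *leakage* of an algorithm is $I(S;Y)$, where $S$ is uniform on $\{\pm1\}^m$ and $Y\sim P_S$.

**Lemma 3.2.** *An $(\varepsilon,\delta)$-certified algorithm has leakage at most $\varepsilon+\delta(m+1)$.*

*Proof.* The measure $\min(P_s,e^\varepsilon Q)$ has mass at least $1-\delta$. Hence $P_s=(1-\delta)P'_s+\delta P''_s$ with $P'_s\le e^\varepsilon Q/(1-\delta)$. Revealing the mixture component, which is independent of $S$, gives
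$$I(S;Y)\le(1-\delta)\Big(\varepsilon+\log\frac1{1-\delta}\Big)+\delta m\le\varepsilon+\delta+\delta m.\qquad\square$$

**Definition 3.3.** An algorithm is *Gaussian at scale $\Delta>0$* if $P_s=\mathcal N(F(s),\sigma^2\mathrm{Id})$, where $0\le\sigma\le\Delta$ and $F:\{\pm1\}^m\to\mathbb R^d$ has *sensitivity* at most $\Delta$. This means that $|F(s)-F(s')|\le\Delta$ whenever $s$ and $s'$ differ in one coordinate.

Output perturbation, the perturbed Newton step of Sekhari et al. (2021), and rewind-to-delete (Mu and Klabjan, 2024) have this form for a suitable $\Delta$. So do fine-tuning and gradient ascent with a fixed batch order, with $\sigma=0$. Methods that inject noise at intermediate steps, such as model clipping (Koloskova et al., 2025), are in general not covered.

Let $D_iF(s)=\frac12\big(F(s^{i\to+1})-F(s^{i\to-1})\big)$, and let $\nabla F(s)$ be the $d\times m$ matrix with these columns. For uniform $S$, define
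$$\mathcal I_\tau(F)=I(S;F(S)+\tau Z),\qquad M=\frac1{\Delta^2}\sum_{i=1}^m\mathbb E|D_iF(S)|^2\le\frac m4 .$$
We call $M$ the *total influence*. If the noise is at least the sensitivity, we take $\Delta=\sigma$, and $\mathcal I_\Delta(F)$ is exactly the leakage.

We use two standard bounds, valid for $0<\tau\le\tau'$ and any $y\in\mathbb R^d$:
$$\mathcal I_\tau(F)\le\big\lceil\tau'^2/\tau^2\big\rceil\,\mathcal I_{\tau'}(F),\qquad \mathcal I_\tau(F)\le\frac{\mathbb E|F(S)-y|^2}{2\tau^2}.\tag{1}$$
The first follows by averaging conditionally independent copies of $F(S)+\tau'Z$, over which mutual information is subadditive. The second follows by comparing with $\mathcal N(y,\tau^2\mathrm{Id})$.

## 4 The algorithm

The auditor picks a random forget set as an anchor and resamples a fraction of its coordinates. It learns how the model responds near the anchor, and then bets on freshly resampled coordinates.

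**Setup.** The inputs are $m,d,\delta,\zeta$ and a scale $\Delta$. Put
$$K=\lceil\log_2m\rceil+1,\qquad L=\lceil m\log(K/\zeta)\rceil,\qquad\Gamma=m(m+4d).$$
A *probe* at anchor $S^0$ and rate $\eta$ is drawn as follows. Include each $i\in[m]$ in a set $R$ independently with probability $\eta$. Obtain $S$ from $S^0$ by replacing the coordinates in $R$ with independent uniform signs. Make two fresh runs $Y\sim P_S$ and $Y^0\sim P_{S^0}$. Record $(R,S,V)$, where $V=(Y-Y^0)/\Delta$.

**Audit procedure.** For each $\eta\in\{1,\frac12,\dots,2^{-(K-1)}\}$, carry out $L$ independent rounds of these steps.

1. Draw a uniform anchor $S^0$.
2. Draw $\Gamma$ calibration probes, and form the $d\times m$ matrix $\widehat J$ with columns
$$\widehat J_i=\frac1{\eta\Gamma}\sum_{\gamma=1}^\Gamma\mathbf 1\{i\in R^{(\gamma)}\}\,S_i^{(\gamma)}V^{(\gamma)} .$$
3. Flatten its singular values by setting $U=\widehat J(\mathrm{Id}+\widehat J^\top\widehat J)^{-1/2}$. Let $U_i$ be the $i$th column.
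4. Draw one evaluation probe $(R,S,V)$. With $\Lambda_i=\langle U_i,V\rangle/8$, record the score
$$T=\sum_{i\in R}\log(1+S_i\tanh\Lambda_i).$$

Let $\overline T_\eta$ be the average of $T_+=\max(T,0)$ over the rounds at rate $\eta$. The auditor reports
$$\varepsilon_{\mathrm{LB}}=\Big(\max_\eta\frac{\overline T_\eta-3}{2}-\delta m\Big)_+ .$$
It makes $2KL(\Gamma+1)=\widetilde O(m^2(m+d))$ runs. Its only substantial computation is one singular value decomposition per round.

**Theorem 4.1.** *There is a universal constant $c>0$ for which the following hold.*

*(a) The auditor is sound for every choice of $\Delta$.*

*(b) If the algorithm is Gaussian at scale $\Delta$, then with probability at least $1-\zeta$,*
$$\varepsilon_{\mathrm{LB}}\ \ge\ c\,\frac{\mathcal I_\Delta(F)^2}{M}-\delta m-3 ,$$
*where $0/0$ is read as $0$.*

Combining (b) with (1) and $M\le m/4$ gives a statement about the actual leakage.

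**Corollary 4.2.** *Suppose a Gaussian algorithm has noise $\sigma>0$, sensitivity at most $\mu\sigma$ with $\mu\ge1$, and leakage $k$. With $\Delta=\mu\sigma$, the auditor reports at least $ck^2/(\mu^4m)-\delta m-3$ with probability at least $1-\zeta$.*

Within this class, a small report is therefore evidence of unlearning. With confidence $1-\zeta$, the leakage is at most $\mu^2\sqrt{m(\varepsilon_{\mathrm{LB}}+\delta m+3)/c}$.

### 4.1 Soundness of the score

**Lemma 4.3.** *For an $(\varepsilon,\delta)$-certified algorithm, every round satisfies $\mathbb ET_+\le\varepsilon+1+\delta m$.*

*Proof.* Condition on the anchor, the calibration probes, and the variables $R,Y^0$ of the evaluation probe. Then $T$ is a function $T(S,Y)$, and the signs $(S_i)_{i\in R}$ are uniform. For every fixed $y$, we have $\mathbb E_Se^{T(S,y)}=1$.

Apply Definition 3.1 to $\{y:T(s,y)>t\}$, average over $s$, and use Markov's inequality. This gives $\Pr[T>t]\le e^{\varepsilon-t}+\delta$. Since $T\le m\log2\le m$,
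$$\mathbb ET_+\le\int_0^m\big(\min(1,e^{\varepsilon-t})+\delta\big)\,dt\le\varepsilon+1+\delta m.\qquad\square$$

*Proof of Theorem 4.1(a).* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Apply exponential Markov inequalities to the $L$ independent copies of $T_+/m$. For any algorithm and any rate,
$$\Pr\big[\overline T_\eta>2\mathbb ET_++1\big]\le e^{-L/m},\qquad\Pr\big[\overline T_\eta<\tfrac12\mathbb ET_+-1\big]\le e^{-L/m}.\tag{2}$$
Here $e^{-L/m}\le\zeta/K$. The first bound, Lemma 4.3 and a union bound over the $K$ rates prove the claim. $\square$

**Remark 4.4 (Why an anchor is used).** Take $m$ even, $\sigma=1$ and $F(s)=\frac12(s_1s_2,s_3s_4,\dots,s_{m-1}s_m)$. The sensitivity is $1$ and the leakage is $\Omega(m)$. For $\delta\le1/m$ and large $m$, our auditor reports $\Omega(m)$. However, $P_s=P_{-s}$. In the guessing game of Sarmasarkar et al., every rule therefore has expected overlap exactly at chance, however well it is calibrated.

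## 5 Completeness of the auditor

Rescale so that $\Delta=1$, and write $\mathcal I=\mathcal I_1(F)$.

### 5.1 Leakage and singular values

For a matrix $A$ with singular values $a_j$, define
$$\Phi(A)=\sum_j\Big(\sqrt{1+a_j^2}-1\Big).$$
This counts small singular values quadratically and large ones linearly. For a matrix $U$ with singular values $u_j\le1$, define $\Psi(U)=\sum_j\big(1-\sqrt{1-u_j^2}\big)$. Then $\frac12\|U\|_F^2\le\Psi(U)\le\|U\|_F^2$.

**Lemma 5.1.**

*(i) If $\|U\|_{\rm op}\le1$, then $\langle U,A\rangle\le\Phi(A)+\Psi(U)$, with equality at $U=A(\mathrm{Id}+A^\top A)^{-1/2}$. In particular, $\Phi$ is convex.*

*(ii) $\Phi(A)\le\frac12\|A\|_F^2$, and $\Phi(tA)\le\max(t,t^2)\Phi(A)$ for $t\ge0$.*

*(iii) If $A$ is fixed and the random variables $w_i$ satisfy $\mathbb Ew_i^2\le t^2$, then $\mathbb E\Phi(A\operatorname{diag}(w))\le\Phi(tA)$.*

*Proof.* Part (i) follows from von Neumann's trace inequality and $ua+\sqrt{1-u^2}\le\sqrt{1+a^2}$. Part (ii) follows from convexity of $\Phi$ and concavity of $x\mapsto\sqrt{1+x}-1$, both of which vanish at zero. For (iii), the map $X\mapsto\operatorname{tr}(\sqrt{\mathrm{Id}+X}-\mathrm{Id})$ is concave and increasing on positive semidefinite matrices, and $\mathbb E[A\operatorname{diag}(w)^2A^\top]\preceq t^2AA^\top$. $\square$

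The next lemma is the main step. It shows that leakage, however it is encoded, forces a large local response as measured by $\Phi$.

**Lemma 5.2.** *There is a universal $c_0\in(0,1]$ such that every $G:\{\pm1\}^m\to\mathbb R^d$ of sensitivity at most $1$ satisfies*
$$\mathbb E\,\Phi(\nabla G(S))\ge c_0\,\mathcal I_1(G)\qquad\text{for uniform }S.$$

The proof is in Appendix A.

### 5.2 Expected score of one round

**Lemma 5.3.** *If the algorithm is Gaussian at scale $1$, a round at rate $\eta$ satisfies*
$$\mathbb ET\ge\frac\eta{32}\,(c_0\mathcal I-2\eta M)-1 .$$

*Proof.* For a probe at anchor $S^0$, put
$$\bar V=F(S)-F(S^0),\qquad G(S^0)=\mathbb E[F(S)\mid S^0],\qquad J=\mathbb E[\nabla F(S)\mid S^0].$$

**Smoothing retains the leakage.** Let $\rho=1-\eta$. The map $G$ has sensitivity at most $1$, and $\nabla G(S^0)=\rho J$. Its Fourier–Walsh coefficients are $\rho^{|A|}\widehat F(A)$ for $A\subseteq[m]$. Since $M=\sum_A|A|\,|\widehat F(A)|^2$ and $1-\rho^{|A|}\le\min(1,\eta|A|)$,
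$$\mathbb E|F-G|^2\le\eta M,\qquad\mathbb E|\bar V|^2=2\sum_A(1-\rho^{|A|})|\widehat F(A)|^2\le2\eta M.\tag{3}$$
We may write $F+Z$ as the sum of $G+Z'/\sqrt2$ and $F-G+Z''/\sqrt2$, with independent noises. By (1) and (3),
$$\mathcal I\le\mathcal I_{1/\sqrt2}(G)+\mathcal I_{1/\sqrt2}(F-G)\le2\mathcal I_1(G)+\eta M.$$
As $\Phi(J)\ge\Phi(\rho J)$, Lemma 5.2 gives
$$2\,\mathbb E\Phi(J)\ge c_0(\mathcal I-\eta M).\tag{4}$$

**Moments of a probe.** Given $i\in R$, the sign $S_i$ is uniform and the law of the other coordinates is unchanged. Hence
$$\mathbb E[\mathbf 1\{i\in R\}S_iV\mid S^0]=\eta J_i.\tag{5}$$
The law of $S$ given $i\in R$ can be obtained from its unconditioned law by resampling coordinate $i$. This moves $\bar V$ by at most $1$. Also, $V-\bar V$ is independent centred noise with covariance at most $2\,\mathrm{Id}$. So every fixed $u\in\mathbb R^d$ satisfies
$$\mathbb E[\langle u,V\rangle^2\mid S^0,\ i\in R]\le2\,\mathbb E[\langle u,\bar V\rangle^2\mid S^0]+4|u|^2.\tag{6}$$

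**Calibration error.** Let $\Xi=\widehat J-J$. By (5), $\Xi$ is centred given $S^0$. Sum (6) over an orthonormal basis, and use (3) and $4M\le m$. This yields
$$\mathbb E\|\Xi\|_F^2\le\frac1{\eta\Gamma}\sum_i\mathbb E[|V|^2\mid i\in R]\le\frac{m(\eta m+4d)}{\eta\Gamma}\le\frac1\eta.\tag{7}$$
Lemma 5.1 gives
$$\langle U,\widehat J\rangle\ge\Phi(\widehat J)+\tfrac12\|U\|_F^2,\qquad\Phi(J)\le4\Phi(J/2)\le2\Phi(\widehat J)+\|\Xi\|_F^2 .$$
Together with $\langle U,\Xi\rangle\le\frac14\|U\|_F^2+\|\Xi\|_F^2$, these imply
$$4\langle U,J\rangle-\|U\|_F^2\ge2\Phi(J)-6\|\Xi\|_F^2.\tag{8}$$

**The score.** We have $\log(1+S_i\tanh\Lambda_i)=S_i\Lambda_i-\log\cosh\Lambda_i\ge S_i\Lambda_i-\Lambda_i^2/2$. Given $S^0$, the evaluation probe is independent of $U$. Using (5), (6), (3) and $\|U\|_{\rm op}\le1$,
$$\mathbb E\sum_{i\in R}S_i\Lambda_i=\frac\eta8\mathbb E\langle U,J\rangle,\qquad\mathbb E\sum_{i\in R}\Lambda_i^2\le\frac\eta{64}\big(4\eta M+4\,\mathbb E\|U\|_F^2\big).$$
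Therefore, by (8) and (7),
$$\mathbb ET\ge\frac\eta{32}\Big(\mathbb E\big[4\langle U,J\rangle-\|U\|_F^2\big]-\eta M\Big)\ge\frac\eta{32}\Big(2\,\mathbb E\Phi(J)-\eta M-\frac6\eta\Big).$$
Inequality (4) and $c_0\le1$ finish the proof. $\square$

*Proof of Theorem 4.1(b).* Put $\kappa=c_0^2\mathcal I^2/(512M)$. We show that $\varepsilon_{\mathrm{LB}}\ge\kappa/4-\delta m-3$ with probability at least $1-\zeta$. This is trivial for $\kappa\le1$, so assume $\kappa>1$.

Let $\eta_*=c_0\mathcal I/(4M)$. By (1) and the Fourier expansion, $\mathcal I\le\frac12\mathbb E|F-\mathbb EF|^2\le M/2$, so $\eta_*\le1$. Since $\mathcal I\le m$, also $\eta_*=128\kappa/(c_0\mathcal I)\ge1/m$. The auditor therefore uses a rate $\eta\in(\eta_*/2,\eta_*]$.

At that rate, Lemma 5.3 gives $\mathbb ET_+\ge\kappa-1$. By (2), $\overline T_\eta\ge(\kappa-3)/2$ with probability at least $1-\zeta$. The claim follows with $c=c_0^2/2048$. $\square$

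## 6 Limits on all auditors

The quadratic loss in Theorem 4.1 is unavoidable, even for auditors that do not use membership inference.

**Theorem 6.1.** *There are universal constants $c',C,m_0>0$ with the following property. Let $d\ge m\ge m_0$ and $1\le k\le c'm$. For every sound auditor making at most $n\ge1$ runs, there is a Gaussian algorithm with $\sigma=\Delta=1$ and leakage at least $k$ on which*
$$\Pr\Big[\varepsilon_{\mathrm{LB}}\le C\Big(1+\frac{k^2}m\Big)\log(nm)\Big]\ge0.97-\zeta .$$

The proof is in Appendix B. The idea is that a constant fraction of a $b$-dimensional cube can be covered by cells of measure $e^{-\Omega(\sqrt b)}$ lying at mutual distance $b^{1/4}$. That gap leaves room to output a random $\sqrt b$-bit label on each cell with sensitivity $1$. An auditor visits few cells, so it cannot tell whether the labels are independent or come from a short list. Using $t$ blocks of size $m/t$ then leaks order $\sqrt{mt}$ nats, of which only $O(t\log(nm))$ can be certified.

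For example, take $k=\sqrt m$, $\zeta=0.05$ and $\delta\le1/m$. By Lemma 3.2, the true $\varepsilon$ is at least $\sqrt m-2$. Guaranteeing a constant fraction of this value requires $e^{\Omega(\sqrt m)}$ runs.

The next result shows that neither hypothesis of Definition 3.3 can simply be dropped. It also shows that the true $\varepsilon$ cannot replace leakage as the benchmark.

**Proposition 6.2.** *Let $m$ be large, $d\ge m$, and $1\le n\le e^{m/10}$. For every sound $n$-run auditor there are algorithms as follows. Each bound on $\varepsilon_{\mathrm{LB}}$ holds with probability at least $0.97-\zeta$.*

*(i) An algorithm that is $(\log2)$-differentially private in each batch, has leakage $\Omega(m)$, and gives $\varepsilon_{\mathrm{LB}}=0$.*

*(ii) An algorithm $\mathcal N(F(s),\mathrm{Id})$ with unrestricted sensitivity that has leakage $\Omega(m)$ and gives $\varepsilon_{\mathrm{LB}}\le\log(100n^2)$.*

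*(iii) A Gaussian algorithm with $\sigma=\Delta=1$ that requires $\varepsilon=\Omega(m^2)$ whenever $\delta\le1/4$, and gives $\varepsilon_{\mathrm{LB}}=0$.*

The proof is in Appendix C.

## 7 Conclusion

For Gaussian algorithms whose noise is at least their sensitivity, with $d\ge m$ and $\delta\le1/m$, polynomially many runs can guarantee a bound of order $k^2/m$ against $k$ nats of leakage, up to an additive constant. No sound auditor improves this by more than a logarithmic factor. Linear membership scores suffice, provided they are calibrated near a random anchor. The optimal number of runs, practical constants, and the optimal dependence on $\mu$ in Corollary 4.2 remain open.

## A Proof of Lemma 5.2

We first bound the information that the model shares with one noisy observation of $S$. We then sum over repeated observations. Write $W_2$ for the quadratic Wasserstein distance.

### A.1 A smooth transport potential

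**Lemma A.1.** *Let $\nu,\nu_0$ be laws on a Euclidean space with finite second moments, and let $\beta>0$. There is a bounded function $u$, with bounded and $2$-Lipschitz gradient, such that*
$$\tfrac12W_2^2(\nu,\nu_0)+\tfrac18\mathbb E_{\nu_0}|\nabla u|^2\le\mathbb E_\nu u-\mathbb E_{\nu_0}u+\beta .$$

*Proof.* Kantorovich duality (Villani, 2003, Theorem 1.3) provides bounded continuous $f,g$ with
$$f(x)-g(y)\le\tfrac12|x-y|^2,\qquad\mathbb E_\nu f-\mathbb E_{\nu_0}g\ge\tfrac12W_2^2(\nu,\nu_0)-\beta.$$
Define the bounded functions
$$h(z)=\inf_y\{g(y)+\tfrac12|z-y|^2\},\qquad u(x)=\sup_z\{h(z)-|x-z|^2\}.$$
Then $f\le h\le u$, and $u+|\cdot|^2$ is convex. Moreover,
$$u(x)-|x|^2=\sup_z\big\{\big(h(z)-\tfrac12|z|^2\big)-\tfrac12|z-2x|^2\big\}$$
is concave, because the expression in braces is jointly concave in $(x,z)$. These two properties imply that $u$ is differentiable with $2$-Lipschitz gradient.

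Since $\frac12|z-y|^2\le|x-z|^2+|x-y|^2$, we have $u(x)\le g(y)+|x-y|^2$ for all $x,y$. We also have $u(x)\ge u(y)+\langle\nabla u(y),x-y\rangle-|x-y|^2$. Taking $x=y+\nabla u(y)/4$ gives
$$g(y)\ge u(y)+\tfrac18|\nabla u(y)|^2 .$$
This bounds $\nabla u$. Together with $f\le u$, it proves the lemma. $\square$

### A.2 One noisy observation

**Lemma A.2.** *Let $S$ have independent, possibly biased, signs with variances $v_i$, and let $G$ have sensitivity at most $1$. For independent standard Gaussian vectors $g$ and $Z$,*
$$I\big(S+\sqrt2\,g;\ G(S)+\sqrt3\,Z\big)\le86e^5\ \mathbb E\,\Phi\big(\nabla G(S)\operatorname{diag}(v)\big).$$

*Proof.* Write $B=\nabla G(S)\operatorname{diag}(v)$.

**Reduction to transport.** For $\theta\in[0,1]$, form $S^\theta$ by keeping each coordinate of $S$ with probability $\theta$ and otherwise redrawing it from its marginal, all independently. Let $\nu_\theta$ be the law of
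$$(S^\theta+g_1,\ G(S)+Z_1+Z_2),$$
where $g_1,Z_1,Z_2$ are independent standard Gaussians. This is a finite mixture of fixed Gaussians with weights continuous in $\theta$. Hence $\omega=\max_\theta W_2(\nu_\theta,\nu_0)$ is finite and is attained at some $\theta_*$.

Adding a further standard Gaussian turns $\nu_1$ into the joint law in the lemma, and $\nu_0$ into the product of its marginals. Convexity of relative entropy along an optimal coupling bounds the mutual information by $\frac12W_2^2(\nu_1,\nu_0)\le\omega^2/2$.

Take $u$ from Lemma A.1 for the pair $(\nu_{\theta_*},\nu_0)$. Put $\varphi(\theta)=\mathbb E_{\nu_\theta}u$ and $e_0=\mathbb E_{\nu_0}|\nabla u|^2$. Then
$$\tfrac12\omega^2+\tfrac18e_0\le\varphi(\theta_*)-\varphi(0)+\beta.\tag{9}$$

**The mixed Hessian.** Let $\bar u(a,y)=\mathbb E\,u(a,y+Z_2)$. Its $d\times m$ matrix of mixed second derivatives is the continuous function
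$$H(a,y)=\mathbb E\big[Z_2\,\nabla_au(a,y+Z_2)^\top\big].$$
Because $\nabla u$ is $2$-Lipschitz, $\|H\|_{\rm op}\le2$. Bessel's inequality gives $\|H(a,y)\|_F^2\le\mathbb E|\nabla u(a,y+Z_2)|^2$.

Put $H_\theta=H(S^\theta+g_1,G(S)+Z_1)$. Coupling $\nu_\theta$ optimally with $\nu_0$, we obtain
$$\mathbb E\|H_\theta\|_F^2\le\mathbb E_{\nu_\theta}|\nabla u|^2\le2e_0+8\omega^2.\tag{10}$$

**The derivative of $\varphi$.** Let $\psi(s',s)=\mathbb E\,\bar u(s'+g_1,G(s)+Z_1)$, so that $\varphi(\theta)=\mathbb E\psi(S^\theta,S)$. With the other coordinates fixed, $\psi$ is a linear combination of $1,s_i',s_i,s_i's_i$. Let $\psi_i(s',s)$ be the coefficient of $s_i's_i$.

The marginals of $S_i^\theta$ and $S_i$ do not depend on $\theta$, while $\frac d{d\theta}\mathbb E[S_i^\theta S_i]=v_i$. The product rule gives
$$\varphi'(\theta)=\sum_iv_i\,\mathbb E\,\psi_i(S^\theta,S).$$

Let $\mathbf e_i$ be the $i$th basis vector. Flipping $s_i'$ moves the first argument of $\bar u$ by $-2s_i'\mathbf e_i$. Flipping $s_i$ moves the second by $-2s_iD_iG(s)$. The mixed difference of $\psi$ under these two flips is $4s_i's_i\psi_i$. Integrating the mixed derivative over the corresponding rectangle gives
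$$\psi_i(s',s)=\int_0^1\!\!\int_0^1\mathbb E\Big[D_iG(s)^\top H\big((s',G(s))+\xi+z_{p,q}\big)\mathbf e_i\Big]\,dp\,dq,$$
where $\xi=(g_1,Z_1)$ and $z_{p,q}=(-2ps_i'\mathbf e_i,\,-2qs_iD_iG(s))$. The sensitivity bound gives $|z_{p,q}|^2\le5$.

A Gaussian change of measure removes the shift $z_{p,q}$ and introduces the weight
$$w_i=\int_0^1\!\!\int_0^1\exp\big(\langle\xi,z_{p,q}\rangle-\tfrac12|z_{p,q}|^2\big)\,dp\,dq .$$
By Jensen's inequality, $\mathbb E_\xi w_i^2\le e^5$ for every $(s',s)$. All coordinates now involve $H$ at the same point, and so
$$\varphi'(\theta)=\mathbb E\big\langle H_\theta,\ B\operatorname{diag}(w)\big\rangle .$$

**Assembling the bounds.** Apply Lemma 5.1(i) to the pair $H_\theta/8$ and $8B\operatorname{diag}(w)$. Then apply parts (iii) and (ii), conditionally on $(S^\theta,S)$. With (10), this gives
$$\varphi'(\theta)\le\tfrac1{64}\mathbb E\|H_\theta\|_F^2+64e^5\,\mathbb E\Phi(B)\le\tfrac1{32}e_0+\tfrac18\omega^2+64e^5\,\mathbb E\Phi(B).$$
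Integrating over $[0,\theta_*]$ and substituting in (9) yields $\frac38\omega^2\le64e^5\,\mathbb E\Phi(B)+\beta$. Letting $\beta\to0$ shows that $\omega^2/2\le86e^5\,\mathbb E\Phi(B)$. $\square$

### A.3 Summing over observations

Let $S$ be uniform and $Y=G(S)+\sqrt3Z$. Let $O_j=S+\sqrt2\,g^{(j)}$ for $j\ge1$, with independent standard Gaussian noises. The conditional entropy of $S$ given $O_1,\dots,O_j$ tends to zero. The chain rule therefore gives
$$I(S;Y)\le\sum_{j\ge0}I(O_{j+1};Y\mid O_1,\dots,O_j).$$

Given $O_1,\dots,O_j$, the coordinates of $S$ are independent, with means $\tanh\big(\frac12\sum_{l\le j}O_{l,i}\big)$. Their variances are
$$v_i=\operatorname{sech}^2(x_i/2),\qquad x_i=S_i\sum_{l\le j}O_{l,i}.$$
Under the joint law, the vector $x$ is independent of $S$, and $x_i\sim\mathcal N(j,2j)$. Thus $v$ is independent of $S$, and
$$\mathbb Ev_i^2\le\mathbb E\operatorname{sech}(x_i/2)\le2\,\mathbb Ee^{-x_i/2}=2e^{-j/4}.$$

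Apply Lemma A.2 conditionally on the observations and average. By Lemma 5.1(iii) and (ii), applied conditionally on $S$, the $j$th term is at most
$$86e^5\cdot2e^{-j/8}\ \mathbb E\Phi(\nabla G(S)).$$
Finally, $\sum_{j\ge0}e^{-j/8}\le9$, and $\mathcal I_1(G)\le3I(S;Y)$ by (1). Lemma 5.2 follows with $c_0=1/(4644e^5)$. $\square$

## B Proof of Theorem 6.1

We use the following observation here and in Appendix C.

**Lemma B.1.** *If $F$ takes at most $N$ values and $N\ge100n$, then a sound $n$-run auditor applied to $P_s=\mathcal N(F(s),\mathrm{Id})$ reports more than $\log N$ with probability at most $\zeta+0.01$.*

*Proof.* Let $Q$ be the uniform mixture of $\mathcal N(y,\mathrm{Id})$ over the values $y$ of $F$. Put $P'_s=(1-1/N)P_s+Q/N$. Then $Q/N\le P'_s\le NQ$, so $P'$ is $(\log N,0)$-certified. Any $n$ adaptive runs of $P$ and of $P'$ can be coupled to agree except with probability $n/N\le0.01$. $\square$

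Below, $h_0$ is a sufficiently large even universal constant, $h\ge h_0$ is even, and $b=h^4$. Distances on cubes are Hamming distances.

**Small, separated cells.** Let $p(r)$ be the uniform measure of a ball of radius $r$ in $\{\pm1\}^b$. Put $r_j=b/2-h^3-jh$ for $0\le j\le h^2$. Hoeffding's inequality gives $p(r_0)\le e^{-2h^2}$.

The standard binomial bound gives $p(b/2-xb)\ge(b+1)^{-1}e^{-4bx^2}$ when $b/2-xb$ is a nonnegative integer. With $x=2/h$,
$$p(r_{h^2})\ge\frac{e^{-16h^2}}{h^4+1}\ge e^{-17h^2}.$$
One of the $h^2$ ratios $p(r_{j+1})/p(r_j)$ is therefore at least $e^{-17}$. So there is a radius $r$ with $p(r)\le e^{-2h^2}$ and $p(r-h)\ge e^{-17}p(r)$.

Draw $N_1=\lceil1/(2p(r))\rceil$ independent uniform centres $z_a$, and define the cells
$$C_a=\{x:\operatorname{dist}(x,z_a)\le r-h,\ \operatorname{dist}(x,z_{a'})>r\text{ for all }a'\ne a\}.$$
Each cell has measure at most $e^{-2h^2}$, and distinct cells lie at distance greater than $h$. The expected measure of their union $\mathcal C$ is
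$$N_1\,p(r-h)\,(1-p(r))^{N_1-1}\ge q_0:=e^{-17}/4 .$$
Fix centres for which $\mathcal C$ has measure at least $q_0$.

**The algorithm.** Let $\chi(x)=(1-2\operatorname{dist}(x,\mathcal C)/h)_+$. If $\chi(x)>0$, exactly one cell $C_{a(x)}$ lies within distance $h/2-1$ of $x$. Adjacent points with $\chi>0$ have the same cell.

Given labels $\ell_a\in\{\pm1\}^{h^2}$, define
$$f_\ell(x)=\tfrac12\chi(x)\,\ell_{a(x)},$$
with value zero when $\chi(x)=0$. One flip changes $\chi$ by at most $2/h$, and $|\ell_a|=h$. Hence $f_\ell$ has sensitivity at most $1$.

For $tb\le m$, let $F_\ell$ apply $f_\ell$ to $t$ disjoint blocks of $b$ coordinates, concatenate the outputs, and pad with zeros to dimension $d$. Then $\mathcal N(F_\ell(s),\mathrm{Id})$ is Gaussian with $\sigma=\Delta=1$.

**Random labels leak.** Draw the labels independently and uniformly. Let $X$ be uniform on $\mathcal C$, let $\Theta=\ell_{a(X)}$, and let $\mathrm{Col}(\ell)$ be the collision probability of $\Theta$ for fixed $\ell$. Then
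$$\mathrm{Col}(\ell)\ge2^{-h^2},\qquad\mathbb E_\ell\,\mathrm{Col}(\ell)\le2^{-h^2}+e^{-2h^2}/q_0 .$$
Call $\ell$ *good* if $\mathrm{Col}(\ell)\le2\cdot2^{-h^2}$. By Markov's inequality, $\ell$ is good with probability at least $0.99$ when $h\ge h_0$.

For good $\ell$, the entropy of $\Theta$ is at least $(h^2-1)\log2$. The sign of each coordinate of $\Theta/2+Z$ recovers that coordinate of $\Theta$ with error probability less than $0.309$. By Fano's inequality, the conditional entropy of $\Theta$ is at most $0.62h^2$. Thus $I(\Theta;\Theta/2+Z)\ge h^2/20$.

Membership in $\mathcal C$ is a function of a block's input and has probability at least $q_0$. By the chain rule, each block leaks at least $c_1h^2$, where $c_1=q_0/20$. The blocks are independent, so
$$\mathcal I_1(F_\ell)\ge c_1th^2\qquad\text{for good }\ell.\tag{11}$$

**Random labels defeat the auditor.** Consider a second way to draw the labels. Draw a list of $N_2=50(nt)^2$ independent uniform vectors in $\{\pm1\}^{h^2}$. Give each cell the vector at an independent uniform position of the list. Now $F_\ell$ takes at most $(N_2h)^t$ values, and $(N_2h)^t\ge100n$. By Lemma B.1, the auditor exceeds
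$$\varepsilon_0=t\log(N_2h)$$
with probability at most $\zeta+0.01$.

In $n$ runs, at most $nt$ labels are used. Sample each label when it is first needed. Until a list position repeats, every new label is independent and uniform. The two experiments can therefore be coupled to agree except with probability $(nt)^2/(2N_2)=0.01$.

So with independent labels, $\Pr[\varepsilon_{\mathrm{LB}}>\varepsilon_0]\le\zeta+0.02$. Since good labels have probability at least $0.99$, some good $\ell$ satisfies
$$\Pr[\varepsilon_{\mathrm{LB}}>\varepsilon_0]\le(\zeta+0.02)/0.99\le\zeta+0.03 .$$

**Choice of parameters.** Take $t=\lceil16k^2/(c_1^2m)\rceil$, and let $h$ be the largest even integer with $th^4\le m$. If $c'$ is small enough and $m_0$ is large enough, then $h\ge h_0$. Maximality gives $th^4\ge m/16$, and hence
$$c_1th^2\ge c_1\sqrt{mt}/4\ge k .$$
By (11), the leakage is at least $k$. Since $t,h\le m$, we also have $\varepsilon_0\le C(1+k^2/m)\log(nm)$. $\square$

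## C Proof of Proposition 6.2

In each part we choose the algorithm at random and bound the auditor's success on average. Some fixed choice then satisfies the same bound. Vectors are padded with zeros to dimension $d$.

**(i)** Flip each coordinate of $s$ independently with probability $1/3$. Then apply a fixed permutation $\pi$ of the cube, chosen uniformly. This is $(\log2)$-differentially private. Since $\pi$ is invertible, the leakage is $\Omega(m)$.

Two of the $n$ noisy vectors coincide with probability at most $n^2(2/3)^m$. Until they do, the outputs are uniform samples without replacement. The transcript is thus within total variation $n^2(2/3)^m+n^22^{-m}=o(1)$ of that of an algorithm that ignores $s$ and outputs a uniform vector. That algorithm is $(0,0)$-certified.

**(ii)** Let $F$ be a uniform permutation of $\{\pm1\}^m$. The leakage is $I(S;S+Z)=\Omega(m)$. On $n$ adaptive queries, $F$ is within total variation $n^22^{-m}$ of a uniform random function. That function is in turn within $0.005$ of one whose values are drawn from a random list of length $100n^2$. Lemma B.1 applies to the last function.

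**(iii)** Draw $s^*$ uniformly, and let $F(s)=(m/4-\operatorname{dist}(s,s^*))_+\,\mathbf e_1$. Let $A=\{y:y_1>m/8\}$. Both $P_{-s^*}(A)$ and $P_{s^*}(A^c)$ are at most $e^{-m^2/128}$. Definition 3.1 therefore forces
$$1=Q(A)+Q(A^c)\le2e^{\varepsilon-m^2/128}+2\delta .$$
For $\delta\le1/4$, this gives $\varepsilon\ge m^2/128-\log4$.

Now couple the audit with an audit of the $(0,0)$-certified algorithm $F\equiv0$. In the latter, the queries are independent of $s^*$. By Hoeffding's inequality, one of them comes within distance $m/4$ of $s^*$ with probability at most $ne^{-m/8}=o(1)$. Otherwise the two transcripts agree. $\square$
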